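# HedgePAP: A Distributed Online Learning Method with Near-Optimal Communication for Every Hypothesis Class

Claude

*Autonomous unpublished manuscript*

## Abstract

In distributed online learning, an adversarial stream of $T$ prediction requests is spread over $k$ sites, which communicate through a coordinator. We determine how many messages the sites need in order to predict as well as a centralized learner. For binary prediction with an arbitrary class of sequential Rademacher complexity $V(\cdot)$, the answer is $kV(T/k)$, up to logarithmic factors in both regret and communication. Thus the number of messages needed to remove the cost of decentralization equals the regret suffered without any communication. For $n$ experts we determine the trade-off up to absolute constants: in the nontrivial range, regret $R$ costs
$$\Theta\Big(\min\Big\{T,\ \sqrt{kT\ln n\cdot\ln(kT\ln n/R^2)}\Big\}\Big)$$
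messages. This settles, for oblivious adversaries, the site-prediction problem of Kanade, Liu and Radunović (2012). Both upper bounds come from `HedgePAP`, a version of **Hedge** with **P**eriodic uploads, **A**larms and **P**robes. The lower bounds hold for all protocols.

## 1 Introduction

Many prediction services answer requests at several machines, and each machine sees the outcomes of its own requests only. Pooling every outcome gives the regret of a single learner, at the price of a message per request. Learning separately is free, but with $n$ experts it raises the regret from $\sqrt{T\ln n}$ to $\sqrt{kT\ln n}$. Kanade et al. (2012) asked for the trade-off between these extremes. Two obstacles stand in the way.

(1) **Stale predictors.** Informing all sites of a change takes $k$ messages. The shared predictor can therefore change much less often than that of a centralized learner.

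(2) **Rich classes.** Reducing a nonparametric class to experts makes $\ln n$ polynomial in $T$. A superfluous factor of $\sqrt{\ln n}$ then changes the exponent of the communication cost. Moreover, the experts in the reduction depend on examples seen at other sites.

Our aim is to overcome both obstacles and to prove that the resulting costs are necessary.

**Contributions.** We introduce `HedgePAP`, which has three components.

(1) Each site uploads its accumulated payoffs after a fixed number of local rounds, so the part unknown to the coordinator stays bounded.

(2) The coordinator tests whether the shared expert is falling behind by sampling sites and rounds. The probability of an alarm is corrected for exactly, so sampling errors add no regret.

(3) In a few random blocks the system communicates fully and bets on short-term trends. Inputs that cause many alarms make these bets profitable. The profit pays for a smaller learning rate, which makes alarms rarer.

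Theorem 1 shows that the method is optimal up to constants in $k$, $T$, $n$ and $R$ simultaneously. In particular, centralized regret costs $\sqrt{kT\ln n\ln k}$ messages for large $T$, and the factor $\sqrt{\ln k}$ is necessary. Theorem 2 uses the sharp dependence on $n$ to characterize, up to logarithms, the communication cost of every hypothesis class.

**Related Work.** The closest work is that of Kanade et al. (2012). For $T\ge 2k^{2.3}$ and $\epsilon\in(0,1/5)$, they obtain regret $O(\ln n\sqrt{k^{5(1+\epsilon)/6}T})$ with $O(T/k^{\epsilon})$ messages. Their lower bounds for oblivious adversaries cover restricted families of algorithms. The idea of earning negative regret in random, fully synchronized blocks is theirs, and our probes refine it. Jia et al. (2024) and Woodruff and Zhou (2026) study a different model, in which each round's loss is aggregated over all servers.

Preserving a learner's marginal distribution while switching rarely goes back to Kalai and Vempala (2005) and Geulen et al. (2010). Polling all sites whenever the latter algorithm resamples gives centralized regret with $O(k\sqrt{T\ln n})$ messages. This is the best bound we know how to derive directly from published results, and it exceeds the optimum by a factor of $\sqrt{k/\ln k}$.

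Periodic uploads of local increments and random participation of sites are standard in federated optimization (McMahan et al., 2017; Reisizadeh et al., 2020). Related sampling ideas appear in distributed counting (Huang et al., 2012) and in approximate Metropolis tests (Korattikara et al., 2014). Our bets are sized by online gradient ascent (Zinkevich, 2003).

For general classes we build on the expert constructions of Ben-David et al. (2009) and Rakhlin et al. (2015), and on algorithmic chaining (Gaillard and Gerchinovitz, 2015). Restricting the experts' updates to random rounds is related to the fractional covers of Alon et al. (2021).

## 2 Distributed Online Learning Setup

There are $k$ sites, each linked to a coordinator. All parties know the horizon $T\ge2$ and the current round, and they share random bits. In round $t$, one site $s_t$ is called, makes a decision and then observes the outcome. Messages arrive instantly and may be sent before or after the decision. A broadcast counts as $k$ messages.

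The adversary is oblivious: it fixes the sites and the data in advance. The *cost* of a protocol is its expected number of messages. Cost and regret are both taken in the worst case over inputs.

**Experts.** The site chooses $I_t\in[n]$, where $n\ge2$, and then sees a payoff vector $g_t\in[0,1]^n$. The regret is
$$\max_i\sum_{t}g_t(i)-\mathbb E\sum_t g_t(I_t).$$
We write $C^*(R)$ for the least cost of a protocol with regret at most $R$.

**General classes.** Fix a nonempty class $\mathcal F\subseteq[-1,1]^{\mathcal X}$. The site sees $x_t\in\mathcal X$, predicts $\hat y_t\in[-1,1]$ and then sees $y_t\in\{\pm1\}$. The loss $|\hat y_t-y_t|=1-y_t\hat y_t$ is twice the error probability of a random label with mean $\hat y_t$. The regret is
$$\sup_{f\in\mathcal F}\sum_t y_tf(x_t)-\mathbb E\sum_ty_t\hat y_t .$$
The sequential Rademacher complexity of $\mathcal F$ is
$$V(t)=\sup_{\mathbf x}\ \mathbb E\sup_{f\in\mathcal F}\sum_{b=1}^t\sigma_b\,f\big(\mathbf x_b(\sigma_1,\dots,\sigma_{b-1})\big),$$
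where $\mathbf x$ ranges over $\mathcal X$-valued binary trees and the $\sigma_b$ are independent uniform signs. The minimax regret of a centralized learner lies between $V(T)$ and $2V(T)$ (Rakhlin et al., 2015).

All constants hidden by $O$, $\Omega$ and $\Theta$ are absolute.

## 3 Proposed `HedgePAP` Method

We describe the method for experts. Section 8 extends it to general classes. Given a target regret $R\ge2\sqrt{T\ln n}$, set
$$\ell=\ln n,\qquad \Lambda=\ln\Big(e+\frac{kT\ell}{R^2}\Big),\qquad B=\sqrt{kT\ell\Lambda},\qquad H=\lfloor T/B\rfloor .$$

The system is *online* when each called site fetches its decision from the coordinator and reports the outcome. If $B>T/6$, the system stays online and runs Hedge. This has cost at most $3T$ and regret at most $\sqrt{T\ell/2}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). From now on let $B\le T/6$, so that $H\ge6$.

Time is divided into *blocks* of $k$ rounds and *periods* of $H$ blocks. Period $j$ has a parameter $W_j$, starting from $W_1=R/2$, and two rates
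$$\eta_j=\ell/W_j,\qquad \lambda_j=H\eta_j .$$

Inside a block we drop the index $j$. Let $S$ be the sum of all payoff vectors before the block. Let $g_1,\dots,g_k$ be the payoff vectors of the block, and put $G_u=g_1+\dots+g_u$. For $0\le u\le k$, define
$$p_u(i)\propto e^{\eta(S(i)+G_u(i))},\qquad \phi_u(i)=\ln\sum_{i'}p_0(i')\,e^{\lambda(G_u(i')-G_u(i))}.$$
Thus $p_u$ is the distribution of Hedge after $u$ rounds of the block, and $\phi_u(i)$ measures how far expert $i$ has fallen behind.

### 3.1 Periodic uploads

After every $H$ of its own rounds, a site uploads the sum of those $H$ payoff vectors. No other communication affects this schedule. At the start of a block we therefore have
$$S=U+\sum_{s=1}^kD_s,$$
where the coordinator knows $U$ and site $s$ knows $D_s\in[0,H]^n$. These symbols keep their start-of-block values throughout the block.

Define $2k$ *items* in $[0,\lambda]^n$ by $z_s=\eta D_s$ and $z_{k+u}=\lambda g_u$, for $s,u\in[k]$. Then
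$$\phi_u(i)=\ln Z_{k+u}-\ln Z_k-\sum_{a=k+1}^{k+u}z_a(i),\qquad Z_r=\sum_{i'}\exp\Big(\eta U(i')+\sum_{a\le r}z_a(i')\Big).\tag{1}$$

### 3.2 Subsampled alarms

All sites hold a common expert $I$ and play it until an alarm is raised. At the start of the block, an alarm is raised spontaneously with probability $3/H$.

In addition, each *scale* $\kappa\in\{1,2,4,\dots\}$ with $\kappa\le\lambda k$ is activated independently with probability $\min\{1,12\kappa/H\}$. For each active scale, every item is sent to the coordinator as soon as it exists, independently with probability
$$\rho_\kappa=\min\Big\{1,\ \frac{72k\lambda^2(\kappa+\ln 6k)}{\kappa^2}\Big\}.$$
The coordinator computes an estimate $\hat\phi^\kappa_u$ from (1), replacing received items by $z_a/\rho_\kappa$ and the others by zero. It raises an alarm after round $u$ if $\hat\phi_u^\kappa(I)\ge2\kappa$ for some active scale. All these coins are fresh in each block.

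Let $\pi_u(i)$ be the probability of an alarm by the end of round $u$, given $I=i$. It is a function of $U,z_1,\dots,z_{k+u}$ and the rates. On an alarm, the coordinator collects all existing items and puts the system online for the rest of the block. It can then compute
$$\bar\pi_u=\sum_ip_0(i)\pi_u(i),\qquad r_u(i)=\frac{p_u(i)-p_0(i)(1-\pi_u(i))}{\bar\pi_u}.\tag{2}$$
If an alarm has been raised by the end of round $u$, the expert for round $u+1$ is drawn from $r_u$. At the end of a block with an alarm, a new $I\sim r_k$ is broadcast. Lemma 2 shows that $r_u$ is a probability distribution.

### 3.3 Probes

One uniformly random block of each period is a *probe*. In it the coordinator collects all $D_s$, and the system is online throughout. Let $\nu_u(i)\propto p_0(i)e^{\lambda G_u(i)}$. For each expert $i$, define
$$\Delta_u(i)=\langle\nu_{u-1},g_u\rangle-g_u(i),\qquad \theta_1(i)=0,\qquad\theta_{u+1}(i)=\Pi_{[0,1]}\big(\theta_u(i)+\lambda\Delta_u(i)\big),$$
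where $\Pi_{[0,1]}$ is projection onto $[0,1]$. Let $\tau(i)$ be the first $u$ with $\phi_u(i)\ge H$, or $k$ if there is none. In round $u$ the expert is drawn from
$$q_u=p_{u-1}+\frac1e\sum_{i:\,u\le\tau(i)}p_0(i)\,\theta_u(i)\,(\nu_{u-1}-\mathbf e_i),\tag{3}$$
where $\mathbf e_i$ is the point mass at $i$. This distribution depends only on earlier rounds.

For any block, whether or not it is a probe, define its *value* $v$ by
$$m(i)=\min\Big\{H,\max_{0\le u\le k}\phi_u(i)\Big\},\qquad v=\sum_ip_0(i)\,(m(i)-1)_+\in[0,H].$$
We write $v_j$ for the value of the probe of period $j$.

### 3.4 Algorithm update

**Algorithm 1 (`HedgePAP`).** The sites make periodic uploads throughout. In each period $j=1,2,\dots$:

1. The coordinator collects all $D_s$, draws $I$ from the current Hedge distribution with rate $\eta_j$, and broadcasts $I$ and $\eta_j$.
2. One of the $H$ blocks is chosen uniformly as the probe.
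3. In the probe, the system plays (3). At its end, a new $I\sim p_k$ is broadcast.
4. In every other block, the sites play $I$ until an alarm, and follow (2) afterwards.
5. The coordinator sets $W_{j+1}=W_j+v_j/(e\lambda_j)$.

## 4 Regret and Communication Analysis

We treat finitely many experts in Theorem 1 and arbitrary classes in Theorem 2. The proofs are in the supplementary material.

**Challenges in analyzing the method.** The probability of leaving an expert should depend on how it compares with the average under $p_0$, but no party knows $p_0$. Comparing it with the best expert of the block instead would cost an extra factor of $\sqrt{\ln n}$. We avoid this by estimating the log-partition functions in (1), whose errors can be bounded independently of $n$.

A second difficulty is that the learning rate must react to frequent alarms, while exact simulation needs it to be independent of $I$. For this reason the rate is driven by the probes alone.

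### 4.1 Finite setting

**Theorem 1 (Experts).**

(a) For every $R\ge2\sqrt{T\ln n}$, `HedgePAP` has regret at most $R$ and cost $O(\min\{T,B\})$. Each message contains $O(n)$ real numbers.

(b) If also $R\le\frac1{32}\min\{T,\sqrt{kT\ln n}\}$, then every protocol with regret at most $R$ has cost $\Omega(\min\{T,B\})$, whatever the size of its messages.

Hence, in this range,
$$C^*(R)=\Theta\Big(\min\Big\{T,\ \sqrt{kT\ln n\cdot\ln\frac{kT\ln n}{R^2}}\Big\}\Big).$$

**Remark 1.** Up to constants, the range runs from the centralized regret to the regret attainable without messages. For large $T$, improving on the latter by a factor of $2^J$ costs $\Theta(\sqrt{JkT\ln n})$ messages. So $O(\sqrt{kT\ln n})$ messages buy only a constant factor in regret, while $O(\sqrt{kT\ln n\ln k})$ messages buy the full factor $\sqrt k$.

### 4.2 General setting

**Theorem 2 (Arbitrary classes).** Let $\mathcal F\subseteq[-1,1]^{\mathcal X}$ and $k\le T$, and put $N=kV(\lfloor T/k\rfloor)$.

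(a) There is a protocol with regret $O(V(T)\ln^{3/2}T+1)$ and cost $O(N\ln^2T)$.

(b) Every protocol with regret $R$ and cost $C$ satisfies $R+2C\ge N$.

**Remark 2.** Regret $O(N)$ needs no messages. Each site can restart a minimax strategy after every $\lfloor T/k\rfloor$ of its own rounds, which makes at most $3k$ runs in total. Theorem 2 therefore describes the whole trade-off up to logarithms. With fewer than $N/4$ messages, no protocol improves on silence by more than a constant factor. With $O(N\ln^2T)$ messages, the regret is within logarithmic factors of the centralized optimum.

**Remark 3.** In Theorem 2(a), a message carries a batch of examples or one predictor. The theorem bounds the number of transmissions and does not bound their total length.

## 5 Examples and Discussions

The table lists consequences of Theorem 2, omitting logarithmic factors.

| Class | Centralized regret | Messages |
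|---|---|---|
| Binary, Littlestone dimension $d\le T/k$ | $\sqrt{dT}$ | $\sqrt{kdT}$ |
| Linear, unit ball of a Hilbert space | $\sqrt T$ | $\sqrt{kT}$ |
| Sequential fat-shattering dimension $\asymp\delta^{-p}$, $p>2$ | $T^{1-1/p}$ | $k^{1/p}\,T^{1-1/p}$ |

The last row includes bounded Lipschitz functions on $[0,1]^p$. Richer classes need more messages, but their cost grows more slowly with the number of sites.

Binary labels are essential in Theorem 2. Consider the Hilbert ball with real labels and absolute loss, and let $M=\lfloor T/k\rfloor$. In block $b\le M$, give every site the $b$-th basis vector with label $\sigma_b/\sqrt M$, and fill any remaining rounds with zeros. Some comparator has zero loss. The argument of Lemma 5, applied to the loss truncated at $2/\sqrt M$, gives $R\ge(kM-2C)/\sqrt M$. In that problem, regret $o(\sqrt{kT})$ needs $\Omega(T)$ messages.

Our guarantees hold in expectation against oblivious adversaries. We make no claim about running time; in particular, (2) involves a finite sum of exponential size.

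## 6 Conclusion

We determined the trade-off between regret and messages for distributed prediction with expert advice up to constant factors. For binary prediction with any class, we showed that sequential Rademacher complexity at horizon $T/k$ governs the communication cost up to logarithmic factors. Removing those factors, and bounding message lengths for general classes, remain open.

## References

- N. Alon, O. Ben-Eliezer, Y. Dagan, S. Moran, M. Naor and E. Yogev. Adversarial laws of large numbers and optimal regret in online classification. STOC, 2021.
- S. Ben-David, D. Pál and S. Shalev-Shwartz. Agnostic online learning. COLT, 2009.
- N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
- P. Gaillard and S. Gerchinovitz. A chaining algorithm for online nonparametric regression. COLT, 2015.
- S. Geulen, B. Vöcking and M. Winkler. Regret minimization for online buffering problems using the weighted majority algorithm. COLT, 2010.
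- Z. Huang, K. Yi and Q. Zhang. Randomized algorithms for tracking distributed count, frequencies, and ranks. PODS, 2012.
- Z. Jia, Q. Pang, T. Tran, D. Woodruff, Z. Zhang and W. Zheng. Communication bounds for the distributed experts problem. NeurIPS, 2024.
- A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *JCSS*, 2005.
- V. Kanade, Z. Liu and B. Radunović. Distributed non-stochastic experts. NIPS, 2012.
- A. Korattikara, Y. Chen and M. Welling. Austerity in MCMC land: Cutting the Metropolis–Hastings budget. ICML, 2014.
- B. McMahan, E. Moore, D. Ramage, S. Hampson and B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.
- A. Rakhlin, K. Sridharan and A. Tewari. Online learning via sequential complexities. *JMLR*, 2015.
- A. Reisizadeh, A. Mokhtari, H. Hassani, A. Jadbabaie and R. Pedarsani. FedPAQ: A communication-efficient federated learning method with periodic averaging and quantization. AISTATS, 2020.
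- D. Woodruff and S. Zhou. Better bounds for the distributed experts problem. arXiv:2603.09168, 2026.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

# Supplementary Materials

Section 7 proves Theorem 1 and Section 8 proves Theorem 2. Each section states its lemmas, derives the theorem, and then proves the lemmas.

## 7 Proof of Theorem 1

**Additional notation.** For part (a), the case $B>T/6$ was handled in Section 3, so let $B\le T/6$. Then
$$B=kT\ell\Lambda/B\ge6k\ell\Lambda\ge k,\qquad kH\le T,\qquad T/H\le2B.\tag{4}$$
For the analysis, pad the input with zero payoffs to a whole number $K$ of periods. There are then at most $2T$ rounds. Padding leaves the regret unchanged and can only increase the cost.

Put $A=R^2/(4T\ell)\ge1$. Since $W_j$ is nondecreasing, $\lambda_j\le\lambda_1\le2\ell T/(RB)$, and so $k\lambda_j^2\le1/(A\Lambda)$. Since $\Lambda=\ln(e+k/(4A))$, we also have $\ln6k\le\Lambda+\ln(24A)\le5A\Lambda$. Therefore
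$$k\lambda_j^2\le1,\qquad k\lambda_j^2\ln6k\le5,\qquad\lambda_1k\le2\sqrt{kT\ell}/R\le2e^{\Lambda/2}.\tag{5}$$
Jensen's inequality for the concave map $x\mapsto x^{1/H}$ gives
$$\frac{p_0(i)}{p_u(i)}=\sum_{i'}p_0(i')\,e^{\eta(G_u(i')-G_u(i))}\le e^{\phi_u(i)/H}.\tag{6}$$

In Lemmas 1–4 we fix the input and the positions of all probes. The rates, the items and the quantities $p_u,\phi_u,\pi_u,r_u,q_u,v$ are then deterministic.

**Lemma 1.** For every expert $i$ and every active scale $\kappa$,
$$\Pr\Big[\max_{0\le u\le k}|\hat\phi^\kappa_u(i)-\phi_u(i)|>\kappa\Big]\le e^{-\kappa}.$$
The expected number of items sampled in a block is $O(k/H)$.

**Lemma 2.** In every non-probe block, $p_0(i)(1-\pi_u(i))\le p_u(i)$ for all $i$ and $u$. Hence $r_u$ is a probability distribution. Moreover, $\bar\pi_k\le(36+24v)/H$.

**Lemma 3.** At the start of every block, $I$ has law $p_0$. In round $u$ of a non-probe block, the expert played has law $p_{u-1}$.

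**Lemma 4.** In a probe, each $q_u$ is a probability distribution, and
$$\sum_{u=1}^k\langle q_u-p_{u-1},g_u\rangle\ge\frac{v}{e\lambda}-\frac{\lambda k}e .$$

The last lemma applies to arbitrary protocols and serves both lower bounds.

**Lemma 5.** Consider a run of consecutive rounds in which each site is called at most once. Suppose that decision $a$ in round $t$ earns $c+\sigma\psi_t(a)$, where $|\psi_t|\le\delta/2$. Suppose also that the constant $c$, the functions $\psi_t$, the calling order and any contexts are determined before the run. Let $\sigma$ be a uniform sign independent of these, of the past, and of the protocol's coins. Then the expected total payoff in excess of $c$ per round is at most $\delta$ times the expected number of messages sent during the run.

**Regret.** Let $S_t$ be the sum of the first $t$ payoff vectors. Let $\eta_{(t)}$ and $p_{(t)}$ be the rate and the Hedge distribution of round $t$. The function
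$$\Psi_\eta(S)=\frac1\eta\ln\Big(\frac1n\sum_ie^{\eta S(i)}\Big)$$
is nondecreasing in $\eta$ and is at least $\max_iS(i)-\ell/\eta$. By Hoeffding's lemma,
$$\Psi_{\eta_{(t)}}(S_t)-\Psi_{\eta_{(t)}}(S_{t-1})\le\langle p_{(t)},g_t\rangle+\eta_{(t)}/8 .$$
The rates are nonincreasing, so summing shows that the sequence $p_{(t)}$ has regret at most $W_K+\sum_jkH\eta_j/8$.

By Lemma 3, our expected payoff equals that of $p_{(t)}$ outside the probes. By Lemma 4, the probe of period $j$ adds at least $W_{j+1}-W_j-kH\eta_j/e$. Hence, for every choice of probe positions, the regret is at most
$$W_K-(W_{K+1}-W_1)+\Big(\frac18+\frac1e\Big)\sum_jkH\eta_j\ \le\ W_1+T\eta_1=\frac R2+\frac{2T\ell}R\ \le\ R .$$

**Cost.** Periodic uploads use at most $2T/H$ messages. Step 1 and the probe use $O(k)$ messages per period, and sampling uses $O(k/H)$ per block in expectation. Together these contribute $O(T/H)$.

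An alarm causes $O(k)$ messages. By Lemmas 2 and 3, a non-probe block of value $v$ has an alarm with probability $O((1+v)/H)$. Given the earlier probes, the values of all $H$ blocks of period $j$ are fixed, and their average is the conditional expectation of $v_j$. The total cost is therefore
$$O\Big(\frac TH+k\,\mathbb E\sum_jv_j\Big).\tag{7}$$

We have $W_{j+1}/W_j=1+v_j/(e\ell H)\le2$, because $v_j\le H$ and $e\ln2>1$. If $\lambda_jk\le1$, then $\phi_u\le1$ throughout period $j$, so $v_j=0$. Thus $W_j$ grows only while $W_j<W_1\lambda_1k$. By (5),
$$W_{K+1}/W_1\le\max\{1,2\lambda_1k\}\le4e^{\Lambda/2}.$$
Since $x\le2\ln(1+x)$ on $[0,1]$,
$$\sum_jv_j\le2e\ell H\ln(W_{K+1}/W_1)\le4e\ell H\Lambda .$$
Finally, $k\ell H\Lambda\le B$ and $T/H\le2B$, so (7) is $O(B)$. This proves part (a).

**Lower bound.** Consider a protocol with regret at most $R$ and cost $C$. Put
$$d=\lfloor\log_2n\rfloor,\qquad k'=\min\{k,\lfloor T/d\rfloor\},\qquad Q=\sqrt{k'dT}.$$
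The assumptions on $R$ give $T\ge4096\,\ell\ge d$, so $k'\ge1$. Since $d\ge\ell/2$, we have $Q\ge\frac12\min\{T,\sqrt{kT\ell}\}\ge16R$. Define
$$J=\min\Big\{\Big\lfloor\log_2\frac Q{8R}\Big\rfloor,\Big\lfloor\frac T{k'd}\Big\rfloor\Big\}\ge1,\qquad M=\Big\lfloor\frac T{Jk'd}\Big\rfloor\ge\frac T{2Jk'd}.$$
Label the experts by vectors $w\in\{\pm1\}^d$, using every label at least once.

The input has $J$ phases. Each phase has $d$ segments, and each segment has $M$ runs. A run calls sites $1,\dots,k'$ once each and has a fresh uniform sign $\sigma$. In a run of segment $r$ of phase $j$, expert $w$ earns
$$\tfrac12(1+\delta_j\sigma w_r)\ \text{ per round},\qquad\delta_j=2^{j-J}.$$
Let $\mathcal P_j$ be the input distribution that plays phases $1,\dots,j$ and then gives every expert payoff $1/2$.

The expected number $C_l$ of messages sent during phase $l$ is the same under every $\mathcal P_j$ with $j\ge l$. Considering $\mathcal P_J$ gives $\sum_lC_l\le C$.

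Measure payoffs in excess of $1/2$ per round. Under $\mathcal P_j$, take the expert whose coordinate $w_r$ is the majority sign of segment $r$ of phase $j$. Its expected excess in the earlier phases is zero. Khintchine's inequality, $\mathbb E|\sigma_1+\dots+\sigma_M|\ge\sqrt{M/2}$, shows that its expected excess in phase $j$ is at least $\frac12\delta_jk'd\sqrt{M/2}$. Lemma 5 then gives
$$R\ge\tfrac12\delta_jk'd\sqrt{M/2}-\sum_{l\le j}\delta_lC_l .$$
Divide by $\delta_j$ and sum over $j\le J$ to obtain
$$2^JR+2C\ge\tfrac12Jk'd\sqrt{M/2}\ge\tfrac14\sqrt J\,Q .$$
Since $2^JR\le Q/8$, it follows that $C\ge\sqrt J\,Q/16$.

If $J=\lfloor T/(k'd)\rfloor$, then $\sqrt J\,Q\ge T/\sqrt2$. Otherwise $\lfloor T/(k'd)\rfloor\ge2$, which forces $k'=k$. In that case $Q\ge\sqrt{kT\ell/2}$ and
$$J\ge\max\{1,\ \log_2(\sqrt{kT\ell}/R)-5\}=\Omega(\Lambda).$$
In both cases $C=\Omega(\min\{T,B\})$, which proves part (b). ∎

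### 7.1 Proof of Lemma 1

Write $\rho=\rho_\kappa$. If $\rho=1$, the estimate is exact. Otherwise put $\gamma=6(\kappa+\ln6k)/\kappa\ge1$. Then $\rho=12k\lambda^2\gamma/\kappa$ and $\gamma\lambda/\rho=\kappa/(12k\lambda)\le1$.

Let $\xi_a$ indicate that item $a$ is sampled. For $|x|\le1$,
$$\mathbb Ee^{x(\xi_a-\rho)}\le\exp\big(\rho(e^x-1-x)\big)\le e^{\rho x^2}.$$
For a fixed set of items and an expert $i'$, let $E(i')=\sum_a(\xi_a/\rho-1)z_a(i')$. Taking $x=\pm\gamma z_a(i')/\rho$ and using independence gives
$$\mathbb Ee^{\pm\gamma E(i')}\le\exp(2k\gamma^2\lambda^2/\rho)=e^{\gamma\kappa/6}.$$

Let $\hat Z_r$ be the estimate of $Z_r$. The ratio $\hat Z_r/Z_r$ is a convex combination, with deterministic weights, of the variables $e^{E(i')}$ for the item set $\{1,\dots,r\}$. Both maps $x\mapsto x^{\pm\gamma}$ are convex on $(0,\infty)$. Hence $\mathbb E(\hat Z_r/Z_r)^{\pm\gamma}\le e^{\gamma\kappa/6}$ as well.

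As $u$ varies, formula (1) involves $k+1$ logarithms and $k$ partial sums. By Markov's inequality, each has error greater than $\kappa/3$ with probability at most $2e^{-\gamma\kappa/6}=e^{-\kappa}/(3k)$. A union bound over these $2k+1\le3k$ quantities proves the first claim.

By (5), $\lambda k\le\sqrt k$, so there are at most $\ln6k$ scales. The expected number of sampled items is at most
$$\sum_\kappa\frac{12\kappa}H\cdot2k\rho_\kappa\le\frac{1728k}H\,k\lambda^2\sum_\kappa\Big(1+\frac{\ln6k}\kappa\Big)\le\frac{1728k}H\cdot3k\lambda^2\ln6k .$$
This is $O(k/H)$ by (5). ∎

### 7.2 Proof of Lemma 2

Write $\phi=\phi_u(i)$. By (6), it suffices to show $\pi_u(i)\ge1-e^{-\phi/H}$. The right side is at most $\phi/H$, so the spontaneous alarm suffices when $\phi\le3$.

If $\phi>3$, choose a power of two $\kappa\ge1$ with $3\kappa\le\phi<6\kappa$. It is a scale because $\phi\le\lambda k$. If this scale is active and its error is at most $\kappa$, an alarm is raised by the end of round $u$. There are two cases.

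- If $12\kappa\le H$, Lemma 1 gives $\pi_u(i)\ge(12\kappa/H)(1-e^{-1})\ge\phi/H$.
- If $12\kappa>H$, the scale is always active. Since $H\ge6$, we get $\pi_u(i)\ge1-e^{-\kappa}\ge1-e^{-\phi/H}$.

The numerators in (2) are therefore nonnegative. They sum to $\bar\pi_u\ge3/H>0$, so $r_u$ is a distribution.

For the upper bound, let $\phi^*=\max_u\phi_u(i)\ge0$. A scale $\kappa>\phi^*$ can raise an alarm only if its error exceeds $\kappa$. Since $\sum_\kappa\kappa e^{-\kappa}<3/4$,
$$\pi_k(i)\le\frac3H+\sum_{\kappa\le\phi^*}\frac{12\kappa}H+\sum_\kappa\frac{12\kappa e^{-\kappa}}H\le\frac{12+24\phi^*}H .$$
As $\pi_k(i)\le1$, we may replace $\phi^*$ by $m(i)$, which is at most $1+(m(i)-1)_+$. Averaging over $p_0$ finishes the proof. ∎

### 7.3 Proof of Lemma 3

We use induction over blocks. At the start of a period and after a probe, $I$ is drawn from the required law.

Suppose that $I\sim p_0$ at the start of a non-probe block. The coins of the block are independent of $I$. The expert used after $u$ rounds therefore equals $i$ with probability
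$$p_0(i)(1-\pi_u(i))+\bar\pi_ur_u(i)=p_u(i).$$
For $u<k$, this is the law of the expert played in round $u+1$. For $u=k$, it is the law of the expert held at the end of the block. ∎

### 7.4 Proof of Lemma 4

If $u\le\tau(i)$, then $\phi_{u-1}(i)<H$, and (6) gives $p_{u-1}(i)\ge p_0(i)/e$. So $q_u$ is nonnegative, and its coordinates sum to one.

Fix $i$ and omit it from the notation. For $c\in[0,1]$, the projection step and $|\Delta_u|\le1$ give
$$(\theta_{u+1}-c)^2\le(\theta_u-c)^2+2\lambda\Delta_u(\theta_u-c)+\lambda^2 .$$
Summing over an interval $[a,b]$ yields
$$\sum_{u=a}^b\theta_u\Delta_u\ge c\sum_{u=a}^b\Delta_u-\frac{(\theta_a-c)^2}{2\lambda}-\frac\lambda2(b-a+1).\tag{8}$$
Let $\Gamma=\sum_{u\le\tau}\theta_u\Delta_u$. Since $\theta_1=0$, taking $c=0$ on $[1,\tau]$ gives $\Gamma\ge-\lambda k/2$.

Next, there is a $u^*\le\tau$ with $\phi_{u^*}\ge m$. By Hoeffding's lemma,
$$\phi_u-\phi_{u-1}=\ln\sum_{i'}\nu_{u-1}(i')e^{\lambda g_u(i')}-\lambda g_u(i)\le\lambda\Delta_u+\lambda^2/8 .$$
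Hence $\sum_{u\le u^*}\Delta_u\ge m/\lambda-\lambda k/8$. Applying (8) with $c=1$ on $[1,u^*]$ and with $c=0$ on $[u^*+1,\tau]$ gives $\Gamma\ge(m-1)/\lambda-\lambda k$.

The two bounds together give $\Gamma(i)\ge(m(i)-1)_+/\lambda-\lambda k$. By (3), the sum in the lemma equals $\frac1e\sum_ip_0(i)\Gamma(i)$, and the claim follows. ∎

### 7.5 Proof of Lemma 5

Let $a_t^0$ be the decision that site $s_t$ would make if it received no message between the start of the run and its decision. The site has observed no outcome in this run. So $a_t^0$ is a function of its earlier view, the coins, the clock and its context. It is independent of $\sigma$, and thus $\mathbb E[\sigma\psi_t(a_t^0)]=0$.

The actual decision equals $a_t^0$ unless the site has received a message during the run. In that case the payoff changes by at most $\delta$. Each message has one recipient, and each site decides at most once in the run. Summing over the rounds proves the claim. ∎

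## 8 Proof of Theorem 2

**Additional notation.** A tree $\mathbf x$ of depth $d$ is *$\delta$-shattered* by $\mathcal G\subseteq\mathcal F$ if there is a real-valued witness tree $\mathbf w$ with the following property. For every $\sigma\in\{\pm1\}^d$, some $f\in\mathcal G$ satisfies
$$\sigma_b\big(f(\mathbf x_b(\sigma_{<b}))-\mathbf w_b(\sigma_{<b})\big)\ge\delta/2\quad\text{for all }b\le d .$$
Let $\mathrm{fat}_\delta(\mathcal G)$ be the supremum of such depths, with $\mathrm{fat}_\delta(\emptyset)=-1$.

For $j\ge0$ put $\delta_j=2^{-j-2}$ and $d_j=\mathrm{fat}_{\delta_j}(\mathcal F)$. The sequence $d_j$ is nondecreasing. Let $J$ be the largest $j\in\{1,\dots,\lfloor\log_2T\rfloor\}$ with $d_j\le T$, or $0$ if there is none.

Write $[a]_b=\max\{-b,\min\{a,b\}\}$ for $b\ge0$. This map satisfies
$$|[a]_b-[a']_{b'}|\le\max\{|a-a'|,|b-b'|\}.\tag{9}$$

**Trackers.** Suppose $J\ge1$ and fix a level $0\le j\le J$. Partition $[-1,1]$ into $2^{j+3}$ intervals of length $\delta_j$, called *cells*. For a cell $c$, write $\mathcal G(x,c)=\{f\in\mathcal G:f(x)\in c\}$.

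For nonempty $\mathcal G$, call $c$ *full* at $x$ if $\mathrm{fat}_{\delta_j}(\mathcal G(x,c))=\mathrm{fat}_{\delta_j}(\mathcal G)$. Any two full cells are adjacent. Otherwise their shattered trees could be joined under the root $x$, with the midpoint of an intermediate cell as witness, giving a deeper tree shattered by $\mathcal G$.

Let $a_{\mathcal G}(x)$ be the midpoint of the union of the full cells. Set it to $0$ if there are none or if $\mathcal G$ is empty. Then
$$f\in\mathcal G\ \text{ and }\ |f(x)-a_{\mathcal G}(x)|>\delta_j\quad\Longrightarrow\quad\text{the cell containing }f(x)\text{ is not full}.\tag{10}$$

Each round is *marked* for level $j$ independently with probability $\beta_j=\sqrt{d_j/T}$. A *script* of level $j$ is a $d_j$-tuple of pairs $(t,c)$, where $t\in[2T]$ and $c$ is a cell. Its *tracker* starts with $\mathcal G=\mathcal F$ and outputs $a_t^j=a_{\mathcal G}(x_t)$ in round $t$. After a marked round $t$, it replaces $\mathcal G$ by $\mathcal G(x_t,c)$ for each pair $(t,c)$ in the script. Pairs with $t>T$ have no effect.

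**Experts.** For $1\le j\le J$, an expert of level $j$ consists of one script of level $j-1$ and one of level $j$. It predicts
$$h_t^j=\big[2^j(P_t^j-P_t^{j-1})\big]_1,\qquad\text{where }P^j_t=[a_t^j]_{1-2^{-j}},$$
and its payoff is $(1+y_th_t^j)/2$. The number $n_j$ of these experts satisfies
$$d_j\le\ln n_j\le2d_j\ln(16T^2).\tag{11}$$

**Protocol.** Using shared coins, choose level $j\in\{1,\dots,J\}$ with probability $2^{-j}$. With the remaining probability $2^{-J}$, predict $0$ throughout. If level $j$ is chosen, run `HedgePAP` on its experts with target regret $2\sqrt{T\ln n_j}$. If $d_j=0$, there is a single expert whose predictor never changes, and the sites follow it without communication.

**Lemma 6.** For all $\delta>0$ and $t\ge1$, we have $V(t)\ge\frac\delta4\sqrt{t\min\{t,\mathrm{fat}_\delta(\mathcal F)\}}$.

**Lemma 7.** For every input and every $f\in\mathcal F$, one can choose an expert at each level, depending on the marks, such that
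$$\mathbb E\sum_{t=1}^T\Big|f(x_t)-\sum_{j=1}^J2^{-j}h_t^j\Big|\le2^{-J}T+4\sum_{j=1}^J2^{-j}\sqrt{Td_j}.$$

**Lemma 8.** Level $j$ can be implemented at cost $O(\min\{T,\sqrt{kTd_j}\}\ln T)$.

**Regret.** Once the marks are fixed, the experts' payoffs form a fixed sequence, so Theorem 1(a) applies. At level $j$, the expected value of $\sum_ty_t\hat y_t$ is at least $\sum_ty_th_t^j-4\sqrt{T\ln n_j}$ for every expert of that level. Average over the level and the marks, and apply Lemma 7. The regret is at most
$$2^{-J}T+4\sum_{j=1}^J2^{-j}\Big(\sqrt{Td_j}+\sqrt{T\ln n_j}\Big).$$
For $1\le j\le J$, Lemma 6 gives $2^{-j}\sqrt{Td_j}\le16V(T)$. By (11), the sum is therefore $O(V(T)\ln^{3/2}T)$.

If $J=\lfloor\log_2T\rfloor$, then $2^{-J}T\le2$. Otherwise $d_{J+1}>T$, and Lemma 6 gives $2^{-J}T\le32V(T)$. This proves the regret bound.

**Cost.** Apply Lemma 6 with $t=\lfloor T/k\rfloor\ge T/(2k)$. For every $j$ this gives
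$$N\ge\frac{\delta_j}8\min\{T,\sqrt{kTd_j}\}.$$
Level $j$ is chosen with probability $4\delta_j$. By Lemma 8, it contributes $O(N\ln T)$ to the expected number of messages. There are at most $\log_2T$ levels, which proves part (a).

**Lower bound.** Take any tree $\mathbf x$ of depth $M=\lfloor T/k\rfloor$ and independent uniform signs $\sigma_1,\dots,\sigma_M$. In run $b$, call every site once, with context $\mathbf x_b(\sigma_{<b})$ and label $\sigma_b$. In the remaining rounds, use a fixed context and fresh uniform labels.

Lemma 5, with $c=0$ and $\delta=2$, bounds the learner's expected payoff in the runs by $2C$. In the remaining rounds the learner earns zero in expectation, as does any comparator chosen from $\sigma_1,\dots,\sigma_M$. Hence
$$R+2C\ge k\,\mathbb E\sup_{f\in\mathcal F}\sum_{b\le M}\sigma_bf(\mathbf x_b(\sigma_{<b})).$$
Taking the supremum over $\mathbf x$ proves part (b). ∎

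### 8.1 Proof of Lemma 6

This bound is due, up to the constant, to Rakhlin et al. (2015). We include the argument.

Let $d=\min\{t,\mathrm{fat}_\delta(\mathcal F)\}$, which we may assume positive, and let $m=\lfloor t/d\rfloor\ge t/(2d)$. Walk down a shattered tree of depth $d$. At depth $b$, present the current node $x_b$ for $m$ rounds. Then move according to the sign of the sum $\Sigma_b$ of those $m$ random signs, breaking ties by a fixed rule.

Let $w_b$ be the witness at $x_b$. Some $f\in\mathcal F$, depending on the path, satisfies
$$\sum_b\Sigma_bf(x_b)\ge\sum_b\Sigma_bw_b+\frac\delta2\sum_b|\Sigma_b| .$$
The first sum on the right has mean zero, because $w_b$ depends only on earlier signs. Any leftover rounds also contribute mean zero for this $f$. By Khintchine's inequality,
$$V(t)\ge\frac\delta2\,d\sqrt{m/2}\ge\frac\delta4\sqrt{dt}.\qquad∎$$

### 8.2 Proof of Lemma 7

If $J=0$ the claim is immediate, so let $J\ge1$. Call level $j$ *wrong* in round $t$ if $|a_t^j-f(x_t)|>\delta_j$.

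Choose the script that updates exactly in the marked wrong rounds, using the cell containing $f(x_t)$. Then $f$ always stays in $\mathcal G$. By (10), each update lowers $\mathrm{fat}_{\delta_j}(\mathcal G)$, so there are at most $d_j$ updates. Unused pairs are given time $2T$. These scripts define one expert at each level.

Let $M_j$ count the wrong rounds of level $j$. Whether round $t$ is wrong depends only on earlier marks. Therefore $\beta_j\,\mathbb EM_j\le d_j$, and $\mathbb EM_j\le\sqrt{Td_j}$ when $d_j\ge1$. If $d_j=0$, every cell with $\mathcal G(x,c)\ne\emptyset$ is full, so (10) gives $M_j=0$.

Fix a round and omit it from the notation. We have $P^0=0$, $|P^0-f|\le1$ and $|P^1-P^0|\le1/2$. Suppose that levels $1,\dots,i$ are not wrong. By (9),
$$|P^i-f|\le2^{-i},\qquad|P^j-P^{j-1}|\le\max\{\delta_j+\delta_{j-1},2^{-j}\}=2^{-j}\quad(2\le j\le i).$$
The outer clipping in $h^1,\dots,h^i$ is thus inactive, and $\sum_{j\le i}2^{-j}h^j=P^i$.

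If none of the levels $1,\dots,J$ is wrong, the error in this round is at most $2^{-J}$. If $i\ge1$ is the first wrong level, the error is at most
$$|P^{i-1}-f|+\sum_{j\ge i}2^{-j}\le4\cdot2^{-i}.$$
Summing over rounds and taking expectations proves the lemma. ∎

### 8.3 Proof of Lemma 8

The sites immediately forward every example that is marked for level $j-1$ or $j$. In expectation this takes at most $2\sqrt{Td_j}\le2\min\{T,\sqrt{kTd_j}\}$ messages. The coordinator then knows the state of every tracker at all times. It can therefore compute the payoff vector of round $t$ from $(t,x_t,y_t)$.

In Algorithm 1, a site never inspects a payoff vector to decide whether to send it. So whenever it would send a sum of payoff vectors, it can send the corresponding time-stamped examples in one message. Whenever the coordinator would name an expert, it sends that expert's current predictor. Here $\Lambda=\ln(e+k/4)=O(\ln T)$. By Theorem 1(a) and (11), these messages cost $O(\min\{T,\sqrt{kTd_j}\ln T\})$.

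One further kind of message is needed when the system is not permanently online. If the held expert is to be played in round $t+1$ and one of its pairs has time $t$, the coordinator broadcasts its updated predictor.

To bound the number of these broadcasts, fix the marks and the probe positions. By Lemma 3, the probability of such a broadcast is at most the Hedge probability, for round $t+1$, of the set of experts that have a pair with time $t$.

An expert's weight for round $t+1$ depends on its scripts only through the pairs with time less than $t$. Condition on the positions and contents of those pairs. Under the Hedge distribution, the time of each remaining pair is then uniform on $\{t,\dots,2T\}$. There are at most $2d_j$ pairs, so the probability in question is at most $2d_j/T$.

The additional cost is thus at most $2kd_j$. By (11) and (4), this is at most $2k\ln n_j\le B$, which is within the bound already obtained. ∎
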